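# Factored Bandits with Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the regret of factored bandits depends on the order of the interactions between factors. Suppose there are $L$ factors with at most $K$ arms each, every factor has a uniformly identifiable best arm, and the mean reward is a sum of terms involving at most $d$ factors each. For all fixed $K$ and $d$ we determine the exponent of $L$ in both the gap-free and the gap-dependent minimax regret. With $m=\lfloor(d-1)/2\rfloor$, the gap-free regret is $\tilde\Theta(L^{\max\{1,m+1/2\}}\sqrt T)$, so an even order costs no more than the odd order below it. The rate $\tilde O(L/\Delta)$ of additive rewards persists exactly up to order four for binary factors, and exactly up to order two once a third arm is allowed. Our algorithms use $\tilde O(L)$ time per round.

## 1 Introduction

We study the price of interactions in the factored bandit model of Zimmert and Seldin [1]. Think of a web page assembled from a headline, an image, a button and many other components. The best headline may be the same whatever else is displayed, while the size of its advantage depends on the image. The first property is the *uniform identifiability* assumption of [1]. The second is an interaction of order two.

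The analysis in [1] charges for all interactions through one multiplier $\kappa$ in the regret bound, and a single pairwise interaction can make $\kappa$ arbitrarily large. Factorial experiments are usually described by a different quantity, the largest number $d$ of factors that interact. We therefore ask: *under uniform identifiability, what does an interaction of order $d$ cost?* Table 1 gives the answer.

| Order $d$ | Gap-free, $K\ge2$ | Gap-dependent, $K=2$ | Gap-dependent, $K\ge3$ |
|---|---|---|---|
| 1, 2 | $L\sqrt T$ | $L/\Delta$ | $L/\Delta$ |
| 3, 4 | $L^{3/2}\sqrt T$ | $L/\Delta$ | $L^{3/2}/\Delta$ |
| 5, 6 | $L^{5/2}\sqrt T$ | $L^2/\Delta$ | $L^{5/2}/\Delta$ |
| $2m+1,\ 2m+2$, $m\ge1$ | $L^{m+1/2}\sqrt T$ | $L^m/\Delta$ | $L^{m+1/2}/\Delta$ |

*Table 1: Minimax regret for fixed $K,d$, where $\Delta$ is the smallest gap. In the ranges given in Theorem 3, the entries are tight up to logarithms, and up to a further $L^{o(1)}$ in the last column.*

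Uniform identifiability lets the learner compare two arms against any distribution of the other factors. The uniform distribution can make all differences look small. Our algorithms search for distributions that enlarge them, using estimates that are still too noisy to justify an elimination.

Our contributions are the following.

1. We prove matching gap-free bounds for every order. The upper bound improves on the generic $L^{(d+1)/2}\sqrt T$ by a factor $\sqrt L$ for $d=2$ and odd $d\ge3$, and by a factor $L$ for even $d\ge4$.
2. We determine the gap-dependent exponents, which separate two arms per factor from three.
3. For binary factors, one algorithm attains all the rates without knowing $d$.

Section 2 defines the problem and Section 3 the algorithms. Section 4 gives the upper and lower bounds, Section 5 compares them with earlier work, and Section 6 concludes.

## 2 Problem Setting

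### 2.1 Factored bandits

The action set is $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^L$, where $L\ge2$ and $2\le|\mathcal A^\ell|\le K$. In round $t=1,\dots,T$ the learner plays $\mathbf A_t$ and sees an independent draw $r_t$ from the reward distribution of that action. The mean is $\mu(\mathbf A_t)\in[-1,1]$ and the noise is 1-sub-Gaussian.

**Definition 1** (uniform identifiability [1]). There is an action $\mathbf a^*$ such that, for all $\ell$ and $a\ne a^*_\ell$,
$$\Delta_\ell(a):=\min_{\mathbf b\in\prod_{k\ne\ell}\mathcal A^k}\big(\mu(a^*_\ell,\mathbf b)-\mu(a,\mathbf b)\big)>0 .$$

We assume this throughout. We write $\Delta$ for the smallest gap and $\operatorname{Reg}_T=\mathbb E\sum_{t\le T}(\mu(\mathbf a^*)-\mu(\mathbf A_t))$.

### 2.2 Interactions

**Definition 2** (order). The problem has order at most $d$ if $\mu$ is a sum of functions, each depending on at most $d$ factors.

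There is no sparsity or rank assumption, so all $\binom Ld$ interactions may be present. Set
$$m=\lfloor(d-1)/2\rfloor,\qquad \alpha=\max\{1,m+\tfrac12\}.$$
The symbol $\lesssim$ and unspecified constants depend only on $K$ and $d$, and $\tilde O$ also hides powers of $\log(LT)$. We write $|b|$ for the Euclidean norm, $D_z$ for the derivative in direction $z$, and $\zeta$ for a vector of independent uniform signs.

## 3 Algorithms

*Tilted Elimination* keeps a set $\mathcal K_\ell$ of active arms for each factor and works in phases. Let $\Lambda=C_0\log(LT)$. Phase $s=1,2,\dots$ uses sample size $n=\lceil4^s\Lambda\rceil$ and accuracy $\gamma=C_12^{-s}$. Here $C_0,C_1$, and $C_2$ below, are sufficiently large constants.

**Tilts.** Fix a base arm $o_\ell\in\mathcal K_\ell$ and let $u_\ell$ be uniform on $\mathcal K_\ell$. A *coordinate* is a pair $i=(\ell,a)$ with $a\in\mathcal K_\ell\setminus\{o_\ell\}$. There are $N\le KL$ coordinates. With $\beta=1/(2K^2)$, a tilt $p\in\mathbb R^N$ defines
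$$\pi_\ell(p)=u_\ell+\beta\sum_{a}p_{(\ell,a)}(\delta_a-\delta_{o_\ell}).$$
These are probability distributions if $\|p\|_\infty\le2$. If $\|p\|_\infty\le1$, every active arm has probability at least $1/(2K)$. The mean reward $f(p)$ under their product is a multilinear polynomial of degree at most $d$.

**Probes.** For $\|p\|_\infty\le1$, the routine $\operatorname{probe}(p)$ plays $n$ independent actions from $\pi(p)$. It returns the average $\hat g$ of $r_t\chi(\mathbf A_t)$, where
$$\chi_{(\ell,a)}(\mathbf A)=\beta\left(\frac{\mathbb I\{A_\ell=a\}}{\pi_\ell(a)}-\frac{\mathbb I\{A_\ell=o_\ell\}}{\pi_\ell(o_\ell)}\right).$$
The mean of $\hat g$ is $g=\nabla f(p)$. The variant $\operatorname{probe}(\theta p)$ draws a fresh uniform $\theta\in[-1,1]$ in every round and has mean $g=\mathbb E_\theta\nabla f(\theta p)$.

A probe *flags* coordinate $i=(\ell,a)$ if $|\hat g_i|>\gamma$. It then marks $o_\ell$ for removal if $\hat g_i>0$, and marks $a$ otherwise.

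> **Algorithm 1: Tilted Elimination.** Start with $\mathcal K_\ell=\mathcal A^\ell$. In each phase run an exploration module. Then remove the marked arms from every set that this does not empty. Stop after round $T$.

The *uniform module* consists of the single call $\operatorname{probe}(0)$. Higher orders need one of the next two modules.

### 3.1 The gradient module

For binary factors we feed the estimated gradient back as the next tilt. Let $J=1+\lceil\log_2\log_2L\rceil$.

> **Algorithm 2.** Set $p_0=0$. For $j=0,\dots,J$:
> 1. Call $\operatorname{probe}(\theta p_j)$. Let $U_j$ be the coordinates not yet flagged in this phase.
> 2. Call $\operatorname{probe}(\theta p_j)$ again, obtaining $\hat g$.
> 3. Let $p_{j+1}$ equal $\hat g/(3\gamma)$ on $U_j$ and zero elsewhere, clipped to $[-1,1]^N$.

This module does not use $d$, and $C_0,C_1$ can be taken to be absolute constants.

### 3.2 The Hessian module

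For general $K$ we run a power iteration on the Hessian $H(x)=\nabla^2f(x)$ at random points. Polynomial interpolation gives weights $\omega_0,\dots,\omega_d$, depending only on $d$, such that
$$H(x)p=\sum_{j=0}^d\omega_j\nabla f\big(x+\tfrac jdp\big).$$
Thus $d+1$ probes estimate $H(x)p$ for $x,p\in[-\frac12,\frac12]^N$. Put $\omega=\sum_j|\omega_j|$ and
$$k=\lceil\log_2(2KL)\rceil,\quad\varepsilon=\frac1{6k},\quad\sigma=\frac1{6\sqrt\Lambda},\quad\Gamma=\frac{\omega\gamma}{\varepsilon\sigma},\quad R=\Big\lceil\frac{C_2\Lambda^{2d}}{\varepsilon^2}\Big\rceil.$$

> **Algorithm 3.** Call $\operatorname{probe}(0)$. For each run $\nu=1,\dots,k$, set $y_1=\dots=y_R=0$ and perform generations $j=1,\dots,\nu$:
> 1. For every $r\le R$, using fresh independent signs, draw $x_r=\zeta/2$ and $p_r=\sigma\zeta'+R^{-1/2}\sum_{r'}\pm y_{r'}$.
> 2. Estimate every $H(x_r)p_r$, clipping $p_r$ to $[-\frac12,\frac12]^N$ if necessary.
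> 3. If $j=\nu$, define $P_j$ as the projection onto the coordinates not yet flagged in this phase.
> 4. Replace $y_r$ by $\Gamma^{-1}P_j$ times the $r$-th estimate.

Restarting ensures that $P_1,\dots,P_{\nu-1}$ are fixed before run $\nu$ draws any randomness.

## 4 Analysis

We first bound how much reward can depend on the factors that a phase leaves untouched. We then turn this into regret bounds and prove the lower bounds.

### 4.1 Upper bound for a single phase

Call a factor *hit* if one of its coordinates is flagged during the phase. Let $S$ be the set of coordinates of the unhit factors. Define
$$z_{(\ell,a)}=2\big(\mathbb I\{a=a^*_\ell\}-1/|\mathcal K_\ell|\big)\ \text{ on }S,\qquad z=0\ \text{ elsewhere}.$$
While $\mathbf a^*$ is active, an unhit factor has $\pi_\ell(\rho z)=u_\ell+2\beta\rho(\delta_{a^*_\ell}-u_\ell)$. Hence $\rho\mapsto f(\rho z)$ is nondecreasing on $[-1,1]$. The *residual* of the phase is $h=f(z)-f(-z)$.

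**Theorem 1.** *With probability at least $1-1/T$, no best arm is ever removed, and every completed phase satisfies the following.*

*(a) For $d\le2$ and the uniform module, $h\lesssim N\gamma$.*

*(b) For $K=2$ and the gradient module, $h\lesssim\min\{L^\alpha\gamma,\ L^{\max\{1,m\}}\gamma^2/\Delta\}$.*

*(c) For any $K$ and the Hessian module, $h\lesssim L^\alpha\Lambda^{3/2}\gamma$.*

*Proof sketch* (full proof in Appendix B).

**Step 1.** In a monotone polynomial of even degree, the top coefficient is controlled by the lower ones. So only the first $2m+1$ derivatives along $z$ matter.

**Step 2.** For binary factors all partial derivatives have a fixed sign. This forces a weighted correlation between the tilt and $z$ to square in each stage once it passes a threshold. Tilts are bounded, so the correlation must start below the threshold.

**Step 3.** For general $K$, a large value of $z^\top Hz$ would make the power iteration grow exponentially, even though coordinates are dropped along the way. The flags rule out such growth.

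### 4.2 Regret upper bounds

**Theorem 2.** *In the three cases of Theorem 1, respectively, Algorithm 1 satisfies*
$$\begin{aligned}
\text{(a)}\quad&\operatorname{Reg}_T\lesssim\min\Big\{L\sqrt{\Lambda T},\ \sum_\ell\sum_{a\ne a^*_\ell}\frac{\Lambda}{\Delta_\ell(a)}\Big\},\\
\text{(b)}\quad&\operatorname{Reg}_T\lesssim\min\Big\{L^\alpha\sqrt{J\Lambda T},\ \frac{L^{\max\{1,m\}}J\Lambda\log L}{\Delta}\Big\},\\
\text{(c)}\quad&\operatorname{Reg}_T=\tilde O\big(L^\alpha\min\{\sqrt T,1/\Delta\}\big).
\end{aligned}$$

*Proof.* Work on the event constructed in the proof of Theorem 1, on which every probe is accurate to $\gamma$ in every coordinate. Its complement contributes at most 2.

Let $M$ be the number of probes per phase, which is $1$, $2J+2$ or $\tilde O(1)$. Phase $s$ has length of order $M\Lambda/\gamma_s^2$. The first $s_0=d^2K$ phases cost $\lesssim\min\{T,M\Lambda\}$. By Lemma 3, a later phase $s$ costs
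$$\lesssim M\Lambda\gamma_s^{-2}\max_{s-s_0\le s'<s}h_{s'},\tag{1}$$
and $\gamma_{s'}\lesssim\gamma_s$ in this range. Such a phase starts only if $M\Lambda/\gamma_s^2\lesssim T$. Inserting Theorem 1 in (1) and summing the geometric series gives the three gap-free bounds.

Every module begins with a probe at zero. Once $2\gamma<\beta\min_a\Delta_\ell(a)$, this probe hits factor $\ell$ in every phase until only $a^*_\ell$ remains, which takes fewer than $K$ phases. Summing (1) up to that point, factor by factor in case (a), gives the gap-dependent bounds in (a) and (c).

In (b), use the first bound on $h$ while $\gamma_s\ge\sqrt L\Delta$. These phases cost $\lesssim J\Lambda L^{\alpha-1/2}/\Delta$ in total. Only $O(\log L)$ further phases incur regret, and by the second bound each costs $\lesssim J\Lambda L^{\max\{1,m\}}/\Delta$. ∎

### 4.3 Lower bounds

**Theorem 3.** *Fix $d$ and let $L$ be sufficiently large. For every algorithm there are uniformly identifiable problems of order at most $d$, with standard Gaussian noise, as follows.*

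*(a) If $T\ge L^{2\alpha}$, there is a binary problem with $\operatorname{Reg}_T\gtrsim L^\alpha\sqrt T$.*

*(b) If $\Delta\le L^{-m-1}$ and $T\ge\Delta^{-2}$, there is a binary problem with gaps at least $\Delta$ and $\operatorname{Reg}_T\gtrsim L^{\max\{1,m\}}/\Delta$.*

*(c) In the range of (b), for $m\ge1$ and any fixed integer $k\ge2$, there is a problem with three arms per factor, gaps at least $\Delta$ and $\operatorname{Reg}_T\gtrsim L^{m+1/2-1/k}/\Delta$. Here the constant and the required size of $L$ also depend on $k$.*

*Proof.* For actions in $[-1,1]^L$ and linear rewards with coefficients $\pm t^{-1/2}$, every algorithm has regret $\gtrsim L\sqrt t$ after $t$ rounds for some choice of signs [2, Theorem 24.1]. Restricting play to the vertices cannot help. Taking $t=T$ or $t=\lfloor\Delta^{-2}\rfloor$ proves (a) and (b) for $m=0$. From now on let $m\ge1$.

**Step 1: hiding an interaction.** Let all atomic sets be $\{1,\dots,K\}$ with $K\in\{2,3\}$, and draw $\mathbf c$ uniformly from $\mathcal A$. Let $\mu_0$ be a random additive reward with $|\mu_0|\le1/2$, gaps at least $\Delta$, and $a^*_\ell\ne c_\ell$ for all $\ell$. Let $Y$ be the history of the first $t\le T$ rounds under $\mu_0$. Say that $\mathbf c$ is *hidden* if the law of $(\mathbf c,Y)$ is within total variation $1/8$ of a law under which $\mathbf c$ is uniform and independent of $Y$. We claim that some admissible problem then has
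$$\operatorname{Reg}_T\gtrsim\min\{t,L^{m+1/2}\sqrt t\}.\tag{2}$$

Define
$$\psi(\mathbf a)=\Big(L^{-1/2}\sum_\ell\big(1/K-\mathbb I\{a_\ell=c_\ell\}\big)\Big)^{2m+1}.$$
By Hoeffding's inequality there is a constant $B$ with $\mathbb E_{\mathbf c}\psi(\mathbf a)^2\le B$ for every $\mathbf a$. Set $\mu=\mu_0+\eta\psi$, where $\eta=\min\{(32Bt)^{-1/2},L^{-m-1/2}/2\}$. Switching a factor to $a^*_\ell$ never decreases $\psi$. So $\mu$ has gaps at least $\Delta$, order at most $2m+1$, and values in $[-1,1]$.

Let $E$ be the event $\sum_{i\le t}\psi(\mathbf A_i)^2\le8Bt$. Since $\mathbf c$ is hidden, Markov's inequality gives $E$ probability at least $3/4$ under $\mu_0$.

Consider the environment that adds $\eta\psi(\mathbf A_i)$ to $\mu_0$ only while the running sum of squares, including round $i$, is at most $8Bt$. Its KL divergence from $\mu_0$ is at most $4B\eta^2t\le1/8$, and it agrees with $\mu$ on $E$. By Pinsker's inequality, $E$ has probability at least $1/2$ under $\mu$. On $E$ the regret is at least
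$$\eta t\big((\sqrt L/K)^{2m+1}-\sqrt{8B}\big),$$
which proves (2).

**Step 2: two arms.** Take $\mu_0(\mathbf a)=\Delta\sum_\ell(1/2-\mathbb I\{a_\ell=c_\ell\})$. Under identically zero means, $Y$ is independent of $\mathbf c$. The KL divergence of that joint law from the one under $\mu_0$ is $tL\Delta^2/8$. So $\mathbf c$ is hidden if $tL\Delta^2\le1/4$. For (a), apply (2) with $t=T$ and a sufficiently small $\Delta$. For (b), apply it with $t=\lfloor1/(4L\Delta^2)\rfloor\gtrsim L^{2m+1}$.

**Step 3: three arms.** Take the laws $\nu_1,\nu_2,\nu_3$ of Lemma 4, scaled by a common factor so that the largest entry always leads by at least 1. Given $\mathbf c$, draw $\lambda_\ell\sim\nu_{c_\ell}$ independently and put $\mu_0(\mathbf a)=\Delta\sum_\ell\lambda_\ell(a_\ell)$. For large $L$ we have $|\mu_0|\le1/2$.

Fix $\ell$ and condition on the vectors of the other factors. The history can be simulated from a table holding $t$ independent $\mathcal N(\Delta\lambda_\ell(a),1)$ variables for each arm $a$. This table has a sufficient statistic with law $\mathcal N(\sqrt t\Delta\lambda_\ell,I_3)$. Expand this Gaussian density in its mean to order $k-1$. The remainder has $L^1$ norm $O((\sqrt t\Delta)^k)$, and the other terms have the same average under all three laws.

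Thus changing $c_\ell$ moves the law of $Y$ by $O((\sqrt t\Delta)^k)$ in total variation. Changing the entries one at a time shows that $\mathbf c$ is hidden for $t=\lfloor c_0\Delta^{-2}L^{-2/k}\rfloor$, with $c_0$ a small constant. Since $t\gtrsim L^{2m+1}$, (2) gives (c). ∎

Theorems 2 and 3 establish Table 1. In particular, **regret $\tilde O(L/\Delta)$ is attainable if and only if $d\le2$, or $K=2$ and $d\le4$.**

The parity effect needs uniform identifiability. Without that assumption, Step 1 with $\mu_0=0$ and exponent $d$ gives regret $\gtrsim L^{d/2}\sqrt T$ for $T\ge L^d$. For even $d\ge4$ this exceeds our rate by a factor $\sqrt L$.

## 5 Comparison to Prior Work

### 5.1 Factored and unimodal bandits

Zimmert and Seldin [1] prove a bound of order $\kappa\sum_{\ell,a}\log T/\Delta_\ell(a)$, where $\kappa$ bounds the ratio of the regret of an action to the sum of its gaps. Elimination by randomized comparisons comes from their work and from rank-1 bandits [3]. Their bound needs no restriction on the order and has explicit dependence on $K$.

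The order-two reward $\frac12a_1a_2+\Delta(a_1+a_2)$ on $\{0,1\}^2$ already has $\kappa\ge1/(2\Delta)$, whereas Theorem 2 contains no $\kappa$. The problems of Theorem 3(b) with $m\ge1$ have $\kappa\gtrsim L^m$, so there we gain a factor $L$ up to logarithms.

A uniformly identifiable reward is unimodal on the Hamming graph. For Bernoulli rewards, unimodal algorithms [4, 5] therefore have a $\kappa$-free coefficient of $\log T$, with an instance-dependent additive term. Theorem 3 shows that, under Gaussian noise, such a term can be forced to dominate at polynomial horizons.

### 5.2 Polynomial bandits

Low-order interactions were studied by Amin, Kearns and Syed [6], whose running time depends on the treewidth of the interaction graph, and applied to page layout by Hill et al. [7]. Treating the problem as a linear bandit with $O(L^d)$ features and $K^L$ actions gives regret $\tilde O(L^{(d+1)/2}\sqrt T)$ [2, Chapter 22]. This is the best earlier gap-free bound that we know for our class.

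The closest work in method is that of Huang et al. [8], who apply the noisy power method [9] to polynomial rewards on the ball. They obtain regret $\tilde O(L^{d/2}\sqrt T)$ for orthogonally decomposable tensors of fixed rank, and a matching lower bound. Rajaraman et al. [10] treat ridge functions with a known link. Amplifying a weak correlation, and using a power of a linear form as the hard instance, are ideas from these papers. Their upper bounds need low rank, while ours hold at arbitrary rank.

Lemma 2 builds on Glaeser's inequality for nonnegative functions [11]. The three-arm construction uses moment matching, as in [12]. The sign argument in Lemma 4 is in the spirit of Minsky and Papert's proof for intersections of halfspaces [13].

## 6 Discussion

Under uniform identifiability, the cost of interactions increases only at odd orders. With two arms per factor, the gaps reveal enough about the interactions to save a factor $\sqrt L$. With three arms they need not.

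Several questions remain. Our constants grow at least exponentially in $K$ and $d$, and we have not optimized the logarithms. The algorithms use the horizon, which doubling removes at the cost of one more logarithm. The Hessian module also uses $d$. For $K\ge3$ the gap-dependent bounds differ by $L^{o(1)}$, and our lower bounds do not cover $\Delta>L^{-m-1}$.

## Appendix A: Auxiliary Lemmas

We use three standard facts.

- **(N)** All norms on polynomials of bounded degree in a bounded number of variables are equivalent. In particular, the coefficients and the maximum of a nonnegative polynomial on $[-1,1]$ are $\lesssim$ its integral.
- **(H)** A polynomial $X$ of degree $j$ in independent uniform signs satisfies $\|X\|_r\le(r-1)^{j/2}\|X\|_2$ for $r\ge2$, and $\|X\|_2\le e^j\|X\|_1$ [14, Theorems 9.21 and 9.22].
- **(P)** If $\sum_{j\le2m+1}c_j\rho^j\ge0$ at $\rho=\pm1$, then $|c_{2m+1}|\le\sum_{j\le2m}|c_j|$.

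**Lemma 1.** *Let $q$ be multilinear of degree at most $d$ on $\mathbb R^N$, and let $\|z\|_\infty\le2$.*

*(i) For $\rho\in\{\frac12,1\}$, $|D_z^jq(x)|\lesssim L^{j/2}\|q(x+\rho\zeta)\|_2$.*

*(ii) If $q\ge0$ on $[-2,2]^N$ and $\|x\|_\infty\le1$, then $|D_z^jq(x)|\lesssim L^{j/2}q(x)$.*

*Proof.* We have
$$D_z^jq(x)=j!\sum_{|I|=j}\partial_Iq(x)\prod_{i\in I}z_i,\qquad\mathbb E\,q(x+\rho\zeta)^2=\sum_I\rho^{2|I|}(\partial_Iq(x))^2 .$$
Cauchy–Schwarz gives (i). For (ii), (H) gives $\|q(x+\zeta)\|_2\lesssim\mathbb E\,q(x+\zeta)=q(x)$. ∎

**Lemma 2.** *Let $m\ge1$, and let $q$ be multilinear, of degree at most $2m+1$, and positive on $[-2,2]^N$. For $z,p\in[-1,1]^N$ put $w=\max_{|\rho|\le1}q(\rho z)$ and $g=\mathbb E_\theta q(\theta p)$. Then*
$$w\lesssim L^mq(0)\lesssim L^mg,\qquad\big(D_pD_z^{2m-1}q(0)\big)^2\lesssim L^{m-1}wg .$$

*Proof.* Write $Q(\rho,\theta)=q(\rho z+\theta p)=\sum_jc_j(\theta)\rho^j$ for $|\rho|,|\theta|\le1$, and let $G=L^{m-1}g$. By Lemma 1(ii) and (N),
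$$|c_j(\theta)|\lesssim L^{j/2}q(\theta p)\lesssim L^{j/2}g .$$
Together with (P) at $\theta=0$, this proves the first claim, so $w\lesssim LG$. It remains to show that $|c_{2m-1}'(0)|\lesssim\sqrt{wG}$.

The coefficient $c_{2m+1}$ is constant and $c_{2m}$ is affine. Both have absolute value $\lesssim w$ at $\theta=0$. From $Q(1,\theta)+Q(-1,\theta)\ge0$ we get $c_{2m}(\theta)\ge-CG$. Since $c_{2m}(\theta)=2c_{2m}(0)-c_{2m}(-\theta)$, it follows that $|c_{2m}(\theta)|\lesssim w+G$.

For $\rho\in[L^{-1/2},1]$ and $j\le2m-2$ we have $|c_j(\theta)|\rho^j\lesssim G\rho^{2m-2}$. Therefore $Q(\pm\rho,\theta)\ge0$ implies
$$|c_{2m-1}(\theta)|\lesssim G/\rho+(w+G)\rho .\tag{3}$$

If $G\le w$, choose $\rho=\max\{\sqrt{G/w},L^{-1/2}\}\lesssim\sqrt{G/w}$. Then $|c_{2m-1}(\theta)|\lesssim\sqrt{wG}$ for all $\theta$, and (N) finishes the proof.

If $G>w$, then (3) with $\rho=1$ and (N) show that all coefficients of $Q$ are $O(G)$. Hence
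$$0\le Q(\rho,\theta)\le w+\theta\,\partial_\theta Q(\rho,0)+CG\theta^2 .$$
Taking $\theta=\pm\sqrt{w/G}$ gives $|\partial_\theta Q(\rho,0)|\lesssim\sqrt{wG}$ for all $|\rho|\le1$. By (N) the same bound holds for its coefficient $c'_{2m-1}(0)$. ∎

**Lemma 3.** *Suppose no best arm is removed. Then every action that is active in phase $s+d^2K$ has regret $\lesssim\max_{s\le s'<s+d^2K}h_{s'}$.*

*Proof.* Identify a product distribution $\pi$ with its list of marginals, and let $F(\pi)$ be its mean reward. Let $\Pi_s$ be the set of such lists supported on the arms active in phase $s$, and let $\mathcal D_s=\Pi_s-\Pi_s$. Put
$$E_j(s)=\sup\big\{|D_{y_1}\cdots D_{y_j}F(\pi)|:\ \pi\in\Pi_s,\ y_i\in\mathcal D_s\big\}.$$
Then $E_{d+1}=0$, and the regret of an active action is at most $E_1(s)$.

First consider a single phase $s$, with uniform distribution $u$ and residual $h$. Let $\pi^*$ be $u$ with every unhit factor set to its best arm. By (N),
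$$F(\pi^*)-F(u)=f(K^2z)-f(0)\lesssim h .$$
Let $\pi\in\Pi_s$ agree with $u$ on the hit factors. For $0\le\rho\le1/K$, the point $\pi^*+\rho(\pi-\pi^*)$ gives no suboptimal arm more mass than $u$ does. By uniform identifiability its value lies between $F(u)$ and $F(\pi^*)$. Extrapolating to $\rho=1$ by (N) gives $|F(\pi)-F(\pi^*)|\lesssim h$.

Apply this to $\pi=u+\sum_i\rho_iy_i$ with $|\rho_i|\le1/(dK)$, and extract the coefficient of $\rho_1\cdots\rho_j$. For $1\le j\le d$ and $y_i\in\mathcal D_s$ supported on unhit factors, we obtain
$$|D_{y_1}\cdots D_{y_j}F(u)|\lesssim h.\tag{4}$$

Now take the $W=dK$ phases starting at $s$. Group the factors by the subset of these phases in which they are hit. There are at most $2^W$ groups, and each is hit at most $K-1$ times. To bound $E_j(s+W)$ up to a constant, we may assume by linearity that each $y_i$ is supported on one group.

Since $j(K-1)<W$, some phase $s'$ hits none of these $j$ groups. Use (4) in that phase, and then move from its uniform distribution to $\pi$. This gives
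$$E_j(s+W)\lesssim\max_{s\le s'<s+W}h_{s'}+E_{j+1}(s).$$
Iterating for $j=d,\dots,1$ proves the lemma. ∎

**Lemma 4.** *For $c\in\{1,2,3\}$, let $O_c$ be the set of $\lambda\in\mathbb R^3$ with a unique largest entry, not in position $c$. For every $k\ge2$ there are finitely supported laws $\nu_c$ on $O_c$ whose moments of total degree less than $k$ do not depend on $c$.*

*Proof.* Let $M(\lambda)$ list the nonconstant monomials of degree less than $k$, and let $V_c$ be the convex hull of $M(O_c)$. We need $V_1\cap V_2\cap V_3\ne\emptyset$.

Suppose not. Separating $V_1\times V_2\times V_3$ from the diagonal subspace gives linear forms $l_c$, not all zero, with $\sum_cl_c=0$ and $\sum_c\sup_{V_c}l_c\le0$. Subtracting suitable constants from $l_c\circ M$ gives polynomials $Q_c$, not all zero, with $\sum_cQ_c=0$ and $Q_c\le0$ on $O_c$.

Say $Q_1\ne0$. Where $\lambda_1$ is the unique maximum, $Q_1=-Q_2-Q_3\ge0$. Write $Q_1=(\lambda_1-\lambda_2)^rG$, where $G$ does not vanish identically on the plane $\lambda_1=\lambda_2$. Both half-planes $\lambda_3<\lambda_1=\lambda_2$ and $\lambda_3>\lambda_1=\lambda_2$ contain points where $G\ne0$. At such a point in the first, $Q_1$ changes sign, so $r$ is odd. Near such a point in the second, $Q_1\le0$, so $r$ is even. This is a contradiction. ∎

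## Appendix B: Proof of Theorem 1

### Step 1: concentration and part (a)

Let $b\in\mathbb R^N$ be determined before a probe. Given the tilt, $\langle b,\chi\rangle$ is a sum over factors of independent centered terms bounded by $|b_\ell|$, where $b_\ell$ is the block of factor $\ell$. It is therefore $|b|$-sub-Gaussian, and its product with the reward has sub-exponential norm $O(|b|)$. Since $n\ge\Lambda$, Bernstein's inequality gives
$$|\langle b,\hat g-g\rangle|\le\gamma|b|\tag{5}$$
with probability at least $1-2e^{-\Lambda}$.

In each phase we invoke (5), and two other bounds with the same failure probability, a number of times that is polynomial in $L$ and $\Lambda$. For large $C_0$ all invocations hold with probability at least $1-1/T$. We work on this event.

In particular, (5) holds for all coordinate vectors. So a flagged coordinate has the sign of its mean. A marked arm thus loses to another arm against some distribution of the other factors, and cannot be best. A coordinate that a probe does not flag has $|g_i|\le2\gamma$.

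The derivative of $\rho\mapsto f(\rho z)$ is nonnegative on $[-1,1]$ and has degree at most $2m+1$. By (P),
$$h\lesssim\sum_{j=1}^{2m+1}|D_z^jf(0)|.\tag{6}$$
The probe at zero gives $|D_zf(0)|\le4N\gamma$, which proves (a). It also proves (b) for $m=0$, because $S\ne\emptyset$ implies $\beta\Delta\le2\gamma$.

### Step 2: part (b) for $m\ge1$

Coordinates are now the factors with two active arms. The algorithm is invariant under exchanging the two arms of a factor, so we may assume $o_\ell\ne a^*_\ell$. Then $q_\ell:=\partial_\ell f\ge\beta\Delta$ on $[-2,2]^N$, and $z$ is the indicator of $S$.

Put $g_\ell(p)=\mathbb E_\theta q_\ell(\theta p)$. Let $v_{j+1}$ equal $g(p_j)/(3\gamma)$ on $U_j$ and zero elsewhere. On $U_j$ we have $g_\ell(p_j)\le2\gamma$, so $v_{j+1}\in[0,1]^N$ and clipping never occurs.

*Removing the noise.* The set $S$ depends on the noise, so we need a bound that holds for all sets at once. Let $w_\ell(y)=\max_{|\rho|\le1}q_\ell(\rho y)$, and define the seminorm
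$$[p]_\ell=\max_{y\in\{0,1\}^N}\frac{|D_pD_y^{2m-1}q_\ell(0)|}{\sqrt{w_\ell(y)}} .$$
Lemma 2 gives $[p]_\ell^2\lesssim L^{m-1}g_\ell(p)$ for $\|p\|_\infty\le1$.

Fix $\ell$ and $1\le j\le J$. Let $\langle b,\cdot\rangle$ be the linear form that attains $[v_j]_\ell$. It is determined before the probe that produces $p_j$. Moreover,
$$|b|^2=\mathbb E\langle b,\zeta\rangle^2\lesssim L^{m-1}\mathbb E\,g_\ell(\zeta)=L^{m-1}q_\ell(0)\lesssim L^{m-1}g_\ell(p_j).$$
Applying (5) to the restriction of $b$ to $U_{j-1}$ gives $|\langle b,p_j-v_j\rangle|\le|b|$. Therefore
$$[v_j]_\ell^2\le\big([p_j]_\ell+|b|\big)^2\lesssim L^{m-1}g_\ell(p_j).\tag{7}$$

*The recursion.* Write $w_\ell=w_\ell(z)$ and $Z_j=\sum_{\ell\in S}w_\ell v_{j,\ell}$. Computing $D_{v_j}D_z^{2m}f(0)$ in two ways gives
$$\sum_\ell v_{j,\ell}\,D_z^{2m}q_\ell(0)=\sum_{\ell\in S}D_{v_j}D_z^{2m-1}q_\ell(0).\tag{8}$$

The vector $v_j$ is supported on $U_0$, where $q_\ell(0)\le2\gamma$. For $\ell\in U_0$, odd powers integrate to zero, so (N) and Lemma 1(ii) give
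$$w_\ell\lesssim\int_{-1}^1q_\ell(\rho z)\,d\rho=\frac{2D_z^{2m}q_\ell(0)}{(2m+1)!}+O(L^{m-1}\gamma).$$
Since $0\le v_j\le1$, the left side of (8) is at least $cZ_j-CL^m\gamma$ for constants $c,C>0$.

By (7) and Cauchy–Schwarz, the right side of (8) is at most
$$\sum_{\ell\in S}\sqrt{w_\ell}\,[v_j]_\ell\lesssim\Big(L^m\sum_{\ell\in S}w_\ell g_\ell(p_j)\Big)^{1/2}=(3L^m\gamma Z_{j+1})^{1/2},$$
where the equality uses $S\subseteq U_j$.

Hence $X_j=\max\{1,Z_j/(L^m\gamma)\}$ satisfies $X_j\le C\sqrt{X_{j+1}}$ for $1\le j\le J$, with a constant $C\ge1$. Lemma 2 gives $w_\ell\lesssim L^m\gamma$ on $S$, so $X_{J+1}\lesssim L$. It follows that $X_1\le C^2X_{J+1}^{2^{-J}}\lesssim1$, that is,
$$\sum_{\ell\in S}w_\ell\,q_\ell(0)\lesssim L^m\gamma^2.\tag{9}$$

*Conclusion.* We have $h\le2\sum_{\ell\in S}w_\ell$. Inserting $q_\ell(0)\ge\beta\Delta$ in (9) gives $h\lesssim L^m\gamma^2/\Delta$. Inserting $q_\ell(0)\gtrsim w_\ell/L^m$ instead gives $\sum_{\ell\in S}w_\ell^2\lesssim L^{2m}\gamma^2$, and Cauchy–Schwarz yields $h\lesssim L^{m+1/2}\gamma$.

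### Step 3: part (c)

Write $H=H(\zeta/2)$ and $\langle Q,\Sigma\rangle=\operatorname{tr}(Q\Sigma)$. With expectations taken over $\zeta$ only, define
$$\Sigma_1=\sigma^2I,\qquad\Sigma_{j+1}=\sigma^2I+\Gamma^{-2}P_j\,\mathbb E[H\Sigma_jH]\,P_j .$$

*The iteration stays bounded.* We claim that
$$(\Sigma_j)_{ii}\le2\sigma^2\quad\text{for all }i\text{ and all }j\le k+1.\tag{10}$$
This is clear for $j=1$. Assume it for $j\le\nu$ and condition on the past before run $\nu$. Given the previous generation, the vectors $p_r$ of generation $j$ have second moment
$$\hat\Sigma_j=\sigma^2I+R^{-1}\sum_ry_ry_r^\top .$$
We show by induction on $j\le\nu$ that, for positive semidefinite $Q$ fixed before the run,
$$\langle Q,\hat\Sigma_j\rangle\in(1\pm\varepsilon)^{3j}\langle Q,\Sigma_j\rangle\subseteq[\tfrac12,2]\cdot\langle Q,\Sigma_j\rangle .\tag{11}$$
We need (11) only for $e_ie_i^\top$, for $\mathbb E[He_ie_i^\top H]$, and for their successive images under the maps $Q\mapsto Q'$ below. These are $O(Nk^2)$ matrices, so the union bound of Step 1 covers them.

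For $j=1$ the two matrices coincide. Suppose (11) holds at $j$. By (10) and (11), each entry of $p_r$ is a sum of weighted independent signs with variance at most $4\sigma^2$. By Hoeffding's inequality it exceeds $1/2$ in absolute value with probability at most $2e^{-\Lambda}$. So no clipping occurs.

For a fixed matrix $B$, the variables $X_r=|BH(x_r)p_r|^2$ are conditionally i.i.d. nonnegative polynomials of degree at most $2d$ in the fresh signs. By (H), their centered average has $\Lambda$-th norm $\lesssim\Lambda^dR^{-1/2}\mathbb EX_1$. By Markov's inequality and the choice of $R$, with probability at least $1-e^{-\Lambda}$,
$$\frac1R\sum_r|BH(x_r)p_r|^2\in(1\pm\varepsilon)\big\langle\mathbb E[HB^\top BH],\hat\Sigma_j\big\rangle.\tag{12}$$

For $j<\nu$ take $B=Q^{1/2}P_j/\Gamma$ and $Q'=\mathbb E[HB^\top BH]$. Applying (5) to the rows of $B$ shows that the new vectors $y_r$ satisfy
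$$|Q^{1/2}y_r-BH(x_r)p_r|\le\omega\gamma\sqrt{\operatorname{tr}Q}/\Gamma=\varepsilon\sigma\sqrt{\operatorname{tr}Q}.$$
The triangle inequality and (12) now give
$$\langle Q,\hat\Sigma_{j+1}\rangle\in(1\pm\varepsilon)^3\big(\sigma^2\operatorname{tr}Q+\langle Q',\hat\Sigma_j\rangle\big).$$
Since $\langle Q,\Sigma_{j+1}\rangle=\sigma^2\operatorname{tr}Q+\langle Q',\Sigma_j\rangle$, this proves (11).

If $P_\nu$ keeps coordinate $i$, then no probe flagged it, so $|(H(x_r)p_r)_i|\le2\omega\gamma$ throughout generation $\nu$. By (12) with $B=e_i^\top$ and (11), we get $(\mathbb E[H\Sigma_\nu H])_{ii}\le16\omega^2\gamma^2$. Hence
$$(\Sigma_{\nu+1})_{ii}\le(1+16\varepsilon^2)\sigma^2\le2\sigma^2 .$$
The other diagonal entries equal $\sigma^2$. This proves (10).

*Boundedness controls the Hessian.* Let $\eta=\|z^\top Hz\|_2$, and suppose $\eta>0$. The symmetric matrix $A=\mathbb E[(z^\top Hz)H]/\eta$ has $z^\top Az=\eta$. By Cauchy–Schwarz, $\mathbb E[H\Sigma H]\succeq A\Sigma A$ for every $\Sigma\succeq0$.

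Put $P_0=I$, $z_0=z$ and $z_j=P_{k-j}Az_{j-1}$. Since $P_kz=z$, unrolling the definition of $\Sigma_{k+1}$ and using (10) gives
$$\sigma^2\Gamma^{-2k}|z_k|^2\le z^\top\Sigma_{k+1}z\le2N\sigma^2|z|^2.\tag{13}$$
The ranges of $P_k,P_{k-1},\dots,P_0$ are increasing. So for $1\le j<k$,
$$\langle z_{j+1},z_{j-1}\rangle=\langle Az_j,z_{j-1}\rangle=\langle z_j,Az_{j-1}\rangle=|z_j|^2 .$$
Thus the ratios $|z_j|/|z_{j-1}|$ are nondecreasing. The first is at least $\eta/|z|^2$, because $\langle z_1,z\rangle=\eta$. By (13) and $2N\le2^k$, we conclude that $\eta\le2\Gamma|z|^2\lesssim L\Gamma$. This also holds when $\eta=0$.

Finally, $\eta=\|D_z^2f(\zeta/2)\|_2$. Lemma 1(i), applied to $D_z^2f$, gives $|D_z^jf(0)|\lesssim L^{j/2}\Gamma$ for all $j\ge2$. Together with (6), the bound $|D_zf(0)|\lesssim L\gamma$ and $\Gamma\lesssim\Lambda^{3/2}\gamma$, this proves (c). ∎
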